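# NEWTON METHODS FOR m EQUATIONS IN n VARIABLES THAT STOP AT AN EXACT SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ equations in $n>m$ variables, a Newton step may use any {2}-inverse of rank $m$ of the Jacobian. The usual choices converge quadratically. We ask what the best choice does. Near a zero of a complex analytic system with generic first and second derivatives, suitable uniformly bounded inverses reach an exact solution in $\lceil m/(n-m)\rceil$ full steps from every starting point. From almost every point, no choice that stays near the zero needs fewer. The same number is optimal at a generic starting point of a generic complex polynomial system of degrees at least two. Near a zero of a generic real system, either no choice is better than quadratic, or that many steps suffice for an open cone of residuals. For generic complex systems, a continuous choice can stop in one step if and only if $n\ge m(m+3)/2$. These are existence results: finding the inverses is itself a nonlinear problem.

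*Key words and phrases.* Newton method, underdetermined systems, generalized inverse, finite termination.

## 1. Introduction

Notation: $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $f$ is an analytic map from an open subset of $\mathbb F^n$ to $\mathbb F^m$, with $1\le m<n$. Its Jacobian at $x$ is $J_x$. Norms are Euclidean, and $S(x,r)$ is the open ball of radius $r$ about $x$. *Generic* means outside a proper algebraic subset. Throughout,
$$p:=n-m,\qquad s:=\lceil m/p\rceil .$$

For the system
$$f(x)=0, \tag{1}$$
Newton's method takes the form
$$x^{k+1}:=x^k-T_{x^k}f(x^k),\qquad k=0,1,\dots, \tag{2}$$
where $T_x$ is a generalized inverse of $J_x$. Ben-Israel [1] used the Moore–Penrose inverse $J_x^\dagger$. Nashed and Chen [9], Chen, Nashed and Qi [3], and Levin and Ben-Israel [6] allowed {2}-inverses, that is, solutions of $TJ_xT=T$. More recently, Polyak and Tremba [10] took the shortest step in an arbitrary norm, and Zeng [11] treated truncated inverses at nonisolated zeros. The local rate obtained at a regular zero is quadratic.

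Our question comes from the hypothesis
$$\|(T_u-T_v)f(v)\|\le N\|u-v\|^2 \tag{3}$$
of [6, Theorem 1]. In the setting of that theorem, (3) makes $g(x):=T_xf(x)$ differentiable with bounded derivative $T_xJ_x$. Hence $g'(x)g(x)=g(x)$, and the solution of $\dot x=-g(x)$, $x(0)=x^0$, satisfies $g(x(t))=e^{-t}g(x^0)$. It therefore runs along the segment from $x^0$ to $x^1$, and $g(x^1)=0$. So under (3) the first step is also the last. *Can the inverses be chosen so that (2) stops at a solution of an ordinary nonlinear system, and how many steps does this take?*

The question is of interest for inverses of full rank. Indeed, if $J_xd$ and $f(x)$ are independent, choose $w$ with $w^HJ_xd=1$ and $w^Hf(x)=-1$. Then $dw^H$ is a {2}-inverse that produces the step $d$, so low rank permits nearly any step. A {2}-inverse of rank $m$ is a *right inverse*, $J_xT=I$, and its step satisfies
$$J_xd=-f(x). \tag{4}$$
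Conversely, if $\operatorname{rank}J_x=m$ and $f(x)\ne0$, each solution $d$ of (4) is produced by the right inverse
$$T=J_x^\dagger-\frac{\big(d+J_x^\dagger f(x)\big)f(x)^H}{\|f(x)\|^2},\qquad \|T\|\le 2\|J_x^\dagger\|+\frac{\|d\|}{\|f(x)\|}. \tag{5}$$

For generic complex systems the answer is $s$ steps (Theorem 1 and Corollary 1). Thus one spare variable gives termination in $m$ steps, and $m$ spare variables give termination in one. Theorem 2 treats real systems, and Theorem 3 treats continuous inverses.

Finite termination of Newton methods is known for piecewise linear equations, see Fischer and Kanzow [5] and Mangasarian [7]. We know of no earlier result on termination for generic smooth systems through the choice of inverse. The number $s$ is familiar as the controllability index of a generic linear system with $m$ states and $p$ inputs, and the model in Lemma 1 is suggested by Brunovský's normal form [2]. Linearization is of no help here, since the new residual has no linear term. We use instead the standard device of weighted scaling, with a weighted Bézout count as in Milnor and Orlik [8].

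## 2. Termination

Let $f(x^*)=0$, and put $J:=J_{x^*}$ and $Q(d):=\frac12f''(x^*)(d,d)$. We call $(J,Q)$ the *jet* of $f$ at $x^*$. Let $R_x(d):=f(x+d)-f(x)-J_xd$. By Taylor's formula there is an $M$ such that, for small $r$ and $x,\,x+d\in S(x^*,r)$,
$$\|J_x-J\|\le Mr,\qquad \|R_x(d)-Q(d)\|\le Mr\|d\|^2. \tag{6}$$

A *chain* of length $\ell$ is a sequence $x^0,\dots,x^\ell$ whose steps $d^k:=x^{k+1}-x^k$ satisfy (4) at $x^k$. Along a chain, $f(x^{k+1})=R_{x^k}(d^k)$. The chain *terminates* if $f(x^\ell)=0$. So $d=(d^0,\dots,d^{\ell-1})$ gives a terminating chain from $x=x^0$ if and only if
$$\Phi^x_\ell(d)=(-f(x),0,\dots,0), \tag{7}$$
where
$$\Phi_\ell^x(d):=\big(J_{x^0}d^0,\ J_{x^1}d^1+R_{x^0}(d^0),\ \dots,\ J_{x^{\ell-1}}d^{\ell-1}+R_{x^{\ell-2}}(d^{\ell-2}),\ R_{x^{\ell-1}}(d^{\ell-1})\big).$$
Replacing each $J_{x^k}$ by $J$ and each $R_{x^k}$ by $Q$ gives a polynomial map $\Phi_\ell$. Its blocks are
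$$Jd^k+Q(d^{k-1}),\qquad k=0,\dots,\ell,$$
with the convention $d^{-1}=d^\ell=0$.

Let $\delta_t$ multiply block $k$ by $t^{2^k}$, in the domain and in the range. Then $\Phi_\ell\circ\delta_t=\delta_t\circ\Phi_\ell$. We write $|d|:=\max_k\|d^k\|^{1/2^k}$, so that $|\delta_td|=t|d|$ for $t>0$.

**Definition.** A jet is *nondegenerate* if, for some $(sp-m)\times n$ matrix $E$, the map
$$\Psi:\mathbb C^{sn}\to\mathbb C^{sn},\qquad \Psi(e):=(Ee^0,\Phi_s(e)), \tag{8}$$
vanishes only at $e=0$. If $p$ divides $m$, then $E$ is absent.

**Lemma 1.** *(a) The nondegenerate jets form a nonempty Zariski open set. For a real nondegenerate jet, $E$ can be taken real.*

*(b) For a nondegenerate jet, $J$ has rank $m$, the complex cone $Q^{-1}(0)$ has dimension at most $p$, the fibers of $\Psi$ are finite, and $\Phi_\ell^{-1}(0)=\{0\}$ for $1\le\ell<s$.*

*Proof.* (a) Replace each coordinate of $e^k$ by the $2^k$-th power of a new variable. This turns $\Psi$ into a square system of forms. Its resultant is a polynomial in $(E,J,Q)$ that vanishes exactly when $\Psi$ has a nonzero root. It suffices to show that this polynomial is not identically zero.

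Put $m_k:=m-(s-1-k)p$. Then $1\le m_0\le p$ and $m_{s-1}=m$. Consider the *model*
$$(J^\circ d)_j:=d_{j+p},\qquad Q^\circ_j(d):=-d_j^2+\sum_{i>j}d_i^2\quad(1\le j\le m),\qquad E^\circ d:=(d_{m_0+1},\dots,d_p).$$
Write $e^k=(b^k,a^k)$, where $b^k$ holds the first $m_k$ coordinates. For later use we allow a general right side. With $e^s=0$, the equation $\Psi^\circ(e)=(0,y+\epsilon^0,\epsilon^1,\dots,\epsilon^s)$ reads
$$a^0=(0,\ y+\epsilon^0), \tag{9a}$$
$$e^{k+1}_{j+p}=(e^k_j)^2-\sum_{i>j}(e^k_i)^2+\epsilon_j^{k+1}\qquad(m_k<j\le m,\ \ 0\le k\le s-2), \tag{9b}$$
$$(e^k_j)^2=\sum_{i>j}(e^k_i)^2+e^{k+1}_{j+p}-\epsilon_j^{k+1}\qquad(1\le j\le m_k,\ \ 0\le k\le s-1). \tag{9c}$$
Equations (9b) give $a^{k+1}$ in terms of $a^k$. Equations (9c), read in order of decreasing $j$, give $b^k$ up to signs in terms of $a^k$ and $b^{k+1}$. If $y$ and all $\epsilon^k$ vanish, we obtain successively $a^0=\dots=a^{s-1}=0$ and $b^{s-1}=\dots=b^0=0$. So the resultant does not vanish at the model.

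(b) Fewer than $sn$ equations cannot have an isolated root in $\mathbb C^{sn}$, so $J$ has rank $m$. The last block of $\Psi$ vanishes on $\mathbb C^{(s-1)n}\times Q^{-1}(0)$, and the other $sn-m$ equations cut this cone down to a point. Hence $\dim Q^{-1}(0)\le n-m$. By weighted homogeneity $\Psi$ is proper, so its fibers are compact algebraic sets and are finite. Finally, if $\Phi_\ell(e)=0$ with $\ell<s$, then $\Psi(0,\dots,0,e)=0$, and so $e=0$. □

For $t>0$ put $\Phi_\ell^{x,t}:=\delta_t^{-1}\circ\Phi^x_\ell\circ\delta_t$. Suppose that the points $x^k$ determined by $x$ and $d=\delta_te$ lie in $S(x^*,r)$. Then (6) gives
$$\big\|\text{block $k$ of }\ \Phi_\ell^{x,t}(e)-\Phi_\ell(e)\big\|\le Mr\big(\|e^k\|+\|e^{k-1}\|^2\big). \tag{10}$$
When $f(x)\neq0$ and $t=\|f(x)\|$, equation (7) for $\ell=s$ becomes
$$\Phi_s^{x,t}(e)=(y,0,\dots,0),\qquad y:=-f(x)/\|f(x)\|. \tag{11}$$
With this $t$, (10) shows that $\Phi_s^{x,t}\to\Phi_s$ uniformly on bounded sets as $x\to x^*$.

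The next lemma turns chains into a bounded *field* of inverses, that is, a choice of $T_x$ depending on $x$ alone.

**Lemma 2.** *Let the jet be nondegenerate. There is a $K_0$ such that the following hold for all small $r$.*

*(a) Every terminating chain in $S(x^*,r)$ of length $1\le\ell<s$, or of length $s$ with $Ed^0=0$, satisfies $|d|\le K_0\|f(x^0)\|$.*

*(b) For each $K$ there is a bounded field of right inverses on $S(x^*,r)$ with the following property. If $x^0$ starts a terminating chain of length $s$ in $S(x^*,r)$ with $\|d^0\|\le K\|f(x^0)\|$, then the iterates (2) stay in $S(x^*,r)$ and $f(x^s)=0$.*

*Proof.* (a) Let $d\ne0$, $t:=|d|$ and $e:=\delta_t^{-1}d$, so that $|e|=1$. By Lemma 1(b), or by the definition when $\ell=s$, compactness gives $\|\Phi_\ell(e)\|\ge c$ for some $c>0$ depending only on $J,Q,E$. By (7) and (10),
$$\|f(x^0)\|/t\ \ge\ c-2(s+1)Mr\ \ge\ c/2$$
for small $r$.

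(b) We may assume $K\ge K_0$. Call a terminating chain in $S(x^*,r)$ *admissible* if its length is at most $s$ and its first step, if there is one, satisfies $\|d^0\|\le K\|f(x^0)\|$. By (a), deleting the first point of an admissible chain of positive length leaves an admissible chain.

If $f(x)\ne0$ and $x$ starts an admissible chain, choose a shortest one and define $T_x$ by (5) from its first step. Elsewhere put $T_x:=J_x^\dagger$. This field is bounded by (5). Each iteration lowers the length of the shortest admissible chain until a zero is reached. □

**Theorem 1.** *Let $f$ be analytic near a zero $x^*$ at which its jet is nondegenerate. For every sufficiently small $r>0$ there is a $\rho>0$ such that:*

*(a) If $\mathbb F=\mathbb C$, there is a bounded field of right inverses on $S(x^*,r)$ such that, for every $x^0\in S(x^*,\rho)$, the iterates (2) stay in $S(x^*,r)$ and*
$$f(x^s)=0,\qquad s=\lceil m/(n-m)\rceil .$$

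*(b) If $\mathbb F=\mathbb C$ and $n-m$ divides $m$, every $x^0\in S(x^*,\rho)$ with $f(x^0)\ne0$ starts exactly $2^{m(s+1)/2}$ terminating chains of length $s$ in $S(x^*,r)$, counted with multiplicity.*

*(c) For either field $\mathbb F$, the points that start a terminating chain in $S(x^*,r)$ of length less than $s$ form a set of Lebesgue measure zero.*

*Proof.*

Part 1. We first find the multiplicity $\mu$ of $\Psi$ at $0$. The substitution in the proof of Lemma 1 has local degree $\prod_{k=0}^{s-1}2^{kn}$. The resulting system of forms has Bézout number $\prod_{k=0}^{s}2^{km}$. Local degrees multiply under composition, so
$$\mu=2^{\,ms(s+1)/2-ns(s-1)/2}.$$
This is a positive integer, and it equals $2^{m(s+1)/2}$ when $sp=m$.

Part 2. Let $c:=\min_{|e|=1}\|\Psi(e)\|$, $L:=\max\{1,3/c,K_0\}$ and $B:=\{e:|e|\le L\}$. By weighted homogeneity, $\|\Psi\|\ge Lc\ge3$ on $\partial B$.

Take $x\in S(x^*,\rho)$ with $f(x)\neq0$, and $t,y$ as in (11). For small $\rho$, the points determined by $x$ and $\delta_te$ lie in $S(x^*,r)$ for all $e\in B$, and the holomorphic map
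$$H(e):=\big(Ee^0,\ \Phi_s^{x,t}(e)-(y,0,\dots,0)\big)$$
satisfies $\|H-\Psi\|\le2$ on $B$. By Rouché's theorem in several variables, $H$ has exactly $\mu$ zeros in $B$, counted with multiplicity.

Each zero gives a terminating chain of length $s$ with $\|d^0\|\le L\|f(x)\|$. Lemma 2(b) now proves (a). If $sp=m$, then $E$ is absent, and Lemma 2(a) shows that every terminating chain of length $s$ from $x$ in $S(x^*,r)$ comes from a point of $B$. This proves (b).

Part 3. If $f$ is real, extend it holomorphically. Let $X_\ell\subset(\mathbb C^n)^{\ell+1}$ be the analytic set of terminating chains of length $\ell$ near the constant chain $(x^*,\dots,x^*)$. By Lemma 1(b), there is a $p\times n$ matrix $G$ whose null space meets each of $\ker J$ and $Q^{-1}(0)$ only at $0$.

Consider a chain in $X_\ell$, close to the constant one, with $G(x^k-x^*)=0$ for all $k$. The inverse function theorem, applied to $x\mapsto(f(x),G(x-x^*))$, gives $x^\ell=x^*$. If $x^{k+1}=x^*$, then $Gd^k=0$ and $R_{x^k}(d^k)=f(x^*)=0$. Since $\|Q(d)\|\ge c'\|d\|^2$ on $\ker G$ for some $c'>0$, (6) gives $d^k=0$. So the chain is constant.

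Thus $(\ell+1)p$ linear equations cut out an isolated point of $X_\ell$, and $\dim X_\ell\le(\ell+1)p$ near that point. For $\ell<s$,
$$(\ell+1)p\le sp<m+p=n.$$
The real points of $X_\ell$ form a real analytic set whose real dimension obeys the same bound. In either case the projection to $x^0$ has measure zero in $\mathbb F^n$. □

For polynomials the conclusion is global.

**Corollary 1.** *Fix degrees $D_1,\dots,D_m\ge2$, and let $f:\mathbb C^n\to\mathbb C^m$ be a generic polynomial map with these degrees. For generic $x^0\in\mathbb C^n$, the least number of steps (2), with right inverses, that reach a zero of $f$ is exactly $s$.*

*Proof.* Consider the variety of pairs $(f,x^*)$ with $f(x^*)=0$. The pairs with nondegenerate jet form a nonempty Zariski open subset, on which the projection to $f$ is a submersion. So a generic $f$ has such a zero.

Now consider the points that start a terminating chain of length $s$ along which the Jacobian has rank $m$. They form a constructible set, which contains a ball by Theorem 1(a). It therefore contains a nonempty Zariski open set, and (5) supplies the inverses.

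For the lower bound, the leading forms $h_j$ of a generic $f$ have a common zero set of dimension $p$. Hence $\dim f^{-1}(0)\le p$. For fixed $x'$, the equations $f(x)+J_x(x'-x)=0$ in $x$ have leading forms $(1-D_j)h_j$, so they too define a set of dimension at most $p$. By induction, the terminating chains of length $\ell$ form a variety of dimension at most $(\ell+1)p$. This is less than $n$ for $\ell<s$. □

## 3. Real systems

A real zero of $Q$ is *regular* if the Jacobian of $Q$ has rank $m$ there. By Bertini's theorem, all nonzero zeros of a generic $Q$ are regular. So a generic real jet falls under (a) or (b) below.

**Theorem 2.** *Let $f$ be real analytic near a zero $x^*$, with jet $(J,Q)$.*

*(a) If $Q$ has no nonzero real zero, there are $r,c>0$ such that every chain in $S(x^*,r)$ satisfies*
$$\|f(x^{k+1})\|\ge c\,\|f(x^k)\|^2 .$$

*(b) If the jet is nondegenerate and $Q$ has a regular real zero, there is a nonempty open cone $\Gamma\subset\mathbb R^m$ such that the conclusion of Theorem 1(a) holds, with real inverses, for all $x^0\in S(x^*,\rho)$ with $f(x^0)\in\Gamma$.*

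*(c) For every $m<n$ there is a nonempty open set of real nondegenerate jets for which that conclusion holds, with real inverses, for all $x^0\in S(x^*,\rho)$.*

In (b) and (c) the number $s$ is optimal, by Theorem 1(c).

*Proof.*

Part 1. In case (a), $\|Q(d)\|\ge 2c_1\|d\|^2$ for some $c_1>0$ and all real $d$. For small $r$, (6) gives $\|f(x^{k+1})\|\ge c_1\|d^k\|^2$. Also $\|f(x^k)\|\le\|J_{x^k}\|\,\|d^k\|$ by (4), and (a) follows.

Part 2. In case (b), $Q$ maps the regular points near its regular zero onto a neighborhood of $0$. By homogeneity, it maps the set of all its real regular points onto $\mathbb R^m$. We can therefore choose regular points $e^{s-1},\dots,e^0$, in this order, with
$$Q(e^{s-1})=0,\qquad Q(e^{k-1})=-Je^k .$$
At this $e$, the last $s$ blocks of $\Phi_s$ vanish. Their Jacobian is block triangular, with surjective diagonal blocks $Q'(e^k)$. So near $e$ they define a real manifold $W$ of dimension $sp$.

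The map $W\to\mathbb R^{sp}$, $e\mapsto(Ee^0,Je^0)$, has finite fibers by Lemma 1(b). By the constant rank theorem, it has rank $sp$ on a nonempty open subset of $W$. This subset contains a point $\bar e$ with $\bar y:=J\bar e^0\ne0$, and $\Psi'(\bar e)$ is invertible. After applying some $\delta_t$, we may assume $\|\bar y\|=1$.

On a small closed ball about $\bar e$, the map $\Psi-\Psi(\bar e)$ has Brouwer degree $\pm1$. This degree is unchanged by uniformly small perturbations. So for $x$ near $x^*$ and $y$ near $\bar y$, equation (11) has a real solution in that ball with $Ee^0=E\bar e^0$. Take for $\Gamma$ a narrow cone about $-\bar y$, and apply Lemma 2(b).

Part 3. We prove (c) for jets near the model $(J^\circ,Q^\circ)$. These are nondegenerate by Lemma 1. Let $\epsilon^k(e)$ be block $k$ of $\Phi^\circ_s(e)-\Phi_s^{x,t}(e)$. A solution of (9) with $\epsilon^k=\epsilon^k(e)$ is then a solution of (11). Given a bounded set and $\eta>0$, it follows from (10) that
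$$\|\epsilon^k(e)\|\le\eta\big(\|e^k\|+\|e^{k-1}\|^2\big) \tag{12}$$
on that set, provided the jet is close enough to the model and $x$ is close enough to $x^*$.

Define a continuous map $F(e)$ as follows. Its $a$-coordinates are the right sides of (9a) and (9b). Its $b$-coordinates are the nonnegative square roots of the positive parts of the right sides of (9c).

Order the coordinates as $a^0,\dots,a^{s-1},b^{s-1},\dots,b^0$, listing each $b^k$ by decreasing index. Apart from the terms $\epsilon^k$, each coordinate of $F(e)$ depends only on $y$ and on earlier coordinates of $e$. Choosing bounds one at a time, we obtain a box, depending only on $m$ and $n$, which $F$ maps into itself whenever all $\|\epsilon^k\|\le1$ on it. For small $\eta$, Brouwer's theorem gives a fixed point $e$ in this box.

It remains to show that the right sides of (9c) are nonnegative at $e$. Below, $C$ denotes constants depending only on $m$ and $n$, and $\eta$ is small in terms of them. We prove by downward induction on $k$ that
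$$\|e^k\|\le C\|a^k\|,\qquad \|\epsilon^{k+1}\|\le C\eta\|a^k\|^2. \tag{13}$$
If $k\le s-2$, then (9b), (12) and the inductive hypothesis give
$$\|e^{k+1}\|\le C\|a^{k+1}\|\le C\|a^k\|^2+C\eta\big(\|e^{k+1}\|+\|e^k\|^2\big).$$
Hence $\|e^{k+1}\|\le C(\|a^k\|^2+\eta\|e^k\|^2)$. This also holds for $k=s-1$, since $e^s=0$. By (12) it follows that $\|\epsilon^{k+1}\|\le C\eta\|e^k\|^2$. The fixed point equations for $b^k$, read in order of decreasing $j$, now give
$$\|e^k\|^2\le C\big(\|a^k\|^2+\|e^{k+1}\|+\|\epsilon^{k+1}\|\big)\le C\big(\|a^k\|^2+\eta\|e^k\|^2\big).$$
This proves (13).

In (9c), the term $e^{k+1}_{j+p}$ is either zero or a coordinate of $b^{k+1}$, so it is nonnegative. The right side of (9c) is therefore at least $(1-C\eta)\|a^k\|^2\ge0$. So $e$ solves (9), and hence (11), for the given unit vector $y$. Since $e$ lies in a fixed box, Lemma 2(b) completes the proof. □

## 4. Continuous inverses

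By Theorem 1, a bounded field can stop in one step as soon as $n\ge2m$. Continuity raises this threshold from linear to quadratic in $m$.

We use the following case of a theorem of Debarre and Manivel [4, Théorème 2.1]. Let $Q$ consist of $m$ generic quadratic forms on $\mathbb C^n$, and put
$$\nu:=m(n-m)-m^2(m+1)/2 .$$
The scheme of $m$-dimensional subspaces on which $Q$ vanishes is empty if $\min\{\nu,\,n-3m+1\}<0$. Otherwise it is nonempty and smooth of dimension $\nu$. Since $m(m+3)/2\ge3m-1$, the second case occurs exactly when $n\ge m(m+3)/2$.

**Theorem 3.** *Let $f$ be holomorphic near a zero $x^*$ at which its jet is generic. The following are equivalent:*

*(a) $n\ge m(m+3)/2$.*

*(b) Some holomorphic field of right inverses near $x^*$ satisfies $f(x-T_xf(x))\equiv0$.*

*(c) Some field of right inverses, continuous at $x^*$, satisfies $\|f(x-T_xf(x))\|=o(\|f(x)\|^2)$ as $x\to x^*$.*

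*Proof.* Clearly (b) implies (c). For a field as in (c), (6) gives
$$f(x-T_xf(x))=Q(T_{x^*}f(x))+o(\|f(x)\|^2).$$
The values $f(x)$ fill a neighborhood of $0$, so $Q$ vanishes on the $m$-dimensional range of $T_{x^*}$. This implies (a).

Assume (a), and take an $m$-dimensional subspace on which $Q$ vanishes. For generic $J$ it is complementary to $\ker J$, so it is the range of a right inverse $T_*$. Through their ranges, the right inverses of $J$ form an affine chart of the Grassmannian. In this chart the scheme above is defined by the $m^2(m+1)/2$ coefficients of $Q\circ T$. Smoothness of dimension $\nu$ means that their differentials are independent at $T_*$.

Now consider the following equations for $T$, the second being an equation between quadratic maps on $\mathbb C^m$:
$$J_xT=I,\qquad \int_0^1(1-\theta)\,f''\big(x-\theta Tf(x)\big)(T\,\cdot\,,T\,\cdot\,)\,d\theta=0 .$$
At $x=x^*$ they reduce to $JT=I$ and $Q\circ T=0$, whose derivative in $T$ is surjective at $T_*$. The implicit function theorem gives a holomorphic solution $T_x$. Evaluating the second equation at the vector $f(x)$ gives $R_x(-T_xf(x))=0$, which is (b). □

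## 5. Implementation and examples

By (5), a terminating inverse can be formed from $J_x^\dagger$ by a correction of rank at most one, which adds a null vector of $J_x$ to the step. The null vectors used in the $s$ steps must together solve $m$ nonlinear equations. The theorems thus determine what the iteration (2) can achieve. They do not claim a cheaper way to solve (1).

In the examples $m=2$, $n=3$ and $s=2$.

**Example 1.** Let
$$f(x)=\big(x_2+x_1^2-x_3^2,\ \ x_3+x_2^2-x_3^2\big).$$
At $x^*=0$, the equation $\Psi(e)=0$ gives $e^0=(u,0,0)$ and $e^1=(v,-u^2,0)$ with $v^2=u^4=0$. So the jet is nondegenerate. The following chain is exact.

| Iteration | $x$ | $f(x)$ |
|---|---|---|
| 0 | [.23, −.17, .13] | [−.134, .142] |
| 1 | [.03, .03, .03] | [.03, .03] |
| 2 | [0, 0, 0] | [0, 0] |

**Example 2.** The two test systems of [6, §4] behave in opposite ways.

For $f=(x_1-\cos x_2,\ x_2-\cos x_3)$, use the right inverse whose last row is zero. The first step solves the second equation, and the second step solves the first, from any starting point.

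For $f=(3x_1^2-x_2,\ e^u-1)$ with $u=1-x_1-x_2-x_3$, every solution of (4) sends $u$ to $u-1+e^{-u}$. This is nonzero for all real $u\ne0$ and all small complex $u\ne0$. So termination fails, and nondegeneracy cannot be dropped from Theorem 1.

**Example 3.** Let $Jd=(d_2,d_3)$ and $Q(d)=(d_1^2+d_2^2-d_3^2,\ d_1d_3)$, which has the regular real zero $(0,1,1)$. If $d\ne0$ is real and $|d_3|\le|d_2|/2$, then
$$Q_1(d)\ge d_1^2+\tfrac34d_2^2>0,\qquad |Q_2(d)|\le Q_1(d)/(2\sqrt3)<Q_1(d)/2 .$$
By compactness, the strict inequalities $Q_1>0$ and $|Q_2|<Q_1/2$ survive small perturbations of the jet and the errors (6). Hence, for all nearby real jets, a chain close to $x^*$ can never leave the region where $f\ne0$ and $|f_2|\le|f_1|/2$. The restriction to a cone in Theorem 2(b) is therefore necessary in general, however many steps are allowed.

## References

[1] A. Ben-Israel, *A Newton–Raphson method for the solution of systems of equations*, J. Math. Anal. Appl. **15** (1966), 243–252

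[2] P. Brunovský, *A classification of linear controllable systems*, Kybernetika **6** (1970), 173–188

[3] X. Chen, M.Z. Nashed and L. Qi, *Convergence of Newton's method for singular smooth and nonsmooth equations using adaptive outer inverses*, SIAM J. Optim. **7** (1997), 445–462

[4] O. Debarre and L. Manivel, *Sur la variété des espaces linéaires contenus dans une intersection complète*, Math. Ann. **312** (1998), 549–574; preprint version *Schémas de Fano*, arXiv:alg-geom/9611033

[5] A. Fischer and C. Kanzow, *On finite termination of an iterative method for linear complementarity problems*, Math. Programming **74** (1996), 279–292

[6] Y. Levin and A. Ben-Israel, *A Newton method for systems of m equations in n variables*, Nonlinear Analysis **47** (2001), 1961–1971

[7] O.L. Mangasarian, *A finite Newton method for classification*, Optim. Methods Softw. **17** (2002), 913–929

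[8] J. Milnor and P. Orlik, *Isolated singularities defined by weighted homogeneous polynomials*, Topology **9** (1970), 385–393

[9] M.Z. Nashed and X. Chen, *Convergence of Newton-like methods for singular operator equations using outer inverses*, Numer. Math. **66** (1993), 235–257

[10] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, arXiv:1703.07810

[11] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, arXiv:2101.09180
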